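# CONNECTIVITY VERSUS ENTROPY BY CANCELLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must one know about a random environment to decide whether a neuron can tell it from another? Abu-Mostafa showed that the outcome depends on whether connectivity exceeds entropy, by estimating the distribution of the counts that the neuron observes. We prove his theorem in full without evaluating the probability of any event. The first half follows from an inequality between integers, and the second from the fact that the difference of two environments sums to zero. The proof takes a few lines, holds for every network size, and halves both of the original error bounds.

## INTRODUCTION

A neuron that learns by a local rule observes $K$ of the $N$ bits of each training pattern. It therefore sorts the patterns into $2^K$ *cells*, and all it can discover about an environment of $h$ patterns is how they are shared among these cells. Abu-Mostafa [1] proved that two random environments look entirely different to the neuron when the connectivity $K$ is well above the entropy $\log_2 h$, and look alike when it is well below. This paper gives a simpler proof.

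The argument in [1] rests on two calculations about a single environment. One bounds a product of $2^{N-K}$ conditional probabilities to show that a cell is usually empty. The other finds the probability that two given patterns both occur, and from it bounds the variance of a cell count. The two environments are then compared, through a double sum in the first case and a triangle inequality in the second.

We know of no later simplification aimed at this theorem, but standard tools offer other routes to its second half. Berend and Kontorovich [2, Lemma 8] give the corresponding bound for independent samples, using the binomial variance. Since the patterns of an environment are distinct, one would have to supply the hypergeometric variance instead, which is the second calculation of [1]. The leftover hash lemma [3] also applies, once a collision probability has been bounded, but the variance argument then reappears in the proof of that lemma. Both routes measure each environment against the uniform distribution.

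Our approach is to subtract the two environments from each other at the outset, pattern by pattern. The terms of the difference sum to zero, and this forces their cross products to have the sign we need on average. No empty-cell probability, pair probability, variance formula, or comparison with the uniform distribution is required. The only quantity we compute is the average number of patterns in a cell.

## FORMAL RESULT

We use the model of [1]. An environment is a set of $h$ patterns in $\{0,1\}^N$. Let $e_1$ and $e_2$ be drawn independently and uniformly from all such sets. For $\mathbf a\in\{0,1\}^K$, the cell of $\mathbf a$ consists of the patterns whose first $K$ bits are $\mathbf a$. Let $n_i(\mathbf a)$ count the patterns of $e_i$ in this cell, and put $\nu_i(\mathbf a)=n_i(\mathbf a)/h$. The neuron's ability to tell the environments apart is measured by

$$d(\nu_1,\nu_2)=\frac12\sum_{\mathbf a\in\{0,1\}^K}|\nu_1(\mathbf a)-\nu_2(\mathbf a)|,$$

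which lies between 0 and 1. Write $K=\alpha N$ and $h=2^{\beta N}$, where $\alpha\to\alpha_o$ and $\beta\to\beta_o$ as $N\to\infty$, with both limits in $(0,1)$. The average number of patterns per cell is

$$\lambda=h2^{-K}=2^{(\beta-\alpha)N}.$$

The two limits below are the theorem of [1]. The inequalities hold for all integers $1\le K\le N$ and $1\le h\le 2^N$.

**Theorem.**

**1.** $E(d(\nu_1,\nu_2))\ge 1-\lambda$. Hence $E(d(\nu_1,\nu_2))\to1$ when $\alpha_o>\beta_o$.

**2.** $E(d(\nu_1,\nu_2))\le 1/\sqrt{2\lambda}$. Hence $E(d(\nu_1,\nu_2))\to0$ when $\alpha_o<\beta_o$.

Before the proof, which is in the appendix, here is a way to picture it. Put a positive unit charge on each pattern of $e_1$ and a negative one on each pattern of $e_2$, and let opposite charges cancel within each cell. Then $d$ is the fraction of the $2h$ charges that survive. A cell holds on average $2\lambda$ charges and $\lambda^2$ opposite pairs. When $\lambda$ is small, there are too few pairs for much to cancel.

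Why does almost everything cancel when $\lambda$ is large? The total charge is zero, so an excess on one pattern must be balanced on the others, and by symmetry they all bear an equal share. The net charge of a cell is thus no larger in mean square than it would be with independent random signs. On average, at most $\sqrt{2\lambda}$ of its charges survive.

For example, $h=2^{K-7}$ gives $E(d)>0.99$ and $h=2^{K+13}$ gives $E(d)<0.01$, however large the network is. The corresponding bounds in [1] are $1-2\lambda$ and $2/\sqrt{2\lambda}$.

## ACKNOWLEDGEMENT

The reduction to one cell, and the use of a mean square to bound a mean absolute value, come from [1]. That exchangeable variables with a constant sum have nonpositive correlation is classical (see [4, Section 1]), and is a familiar device in sampling theory. The inequality in part 1 is an elementary first-moment bound on coincidences. Our contribution is to apply these facts directly to the difference of the environments, in place of the two calculations of [1].

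## APPENDIX

We first note a symmetry of the ensemble. Any permutation of the $2^N$ patterns permutes the sets of size $h$, so applying it to $e_1$ and $e_2$ leaves their joint distribution unchanged. The cells have equal size, and are therefore statistically alike. Fix one cell $C$ and write $n_i=|e_i\cap C|$. Since the $2^K$ cells share the $h$ patterns of each environment,

$$E(n_1)=E(n_2)=\lambda,\qquad E(d)=\frac{2^K}{2h}\,E|n_1-n_2|=\frac{E|n_1-n_2|}{2\lambda}.$$

Also, $\lambda\to0$ when $\alpha_o>\beta_o$, and $\lambda\to\infty$ when $\alpha_o<\beta_o$. As $0\le d\le1$, only the two inequalities remain to be proved.

**Theorem.**

**1.** $E(d)\ge 1-\lambda$.

**2.** $E(d)\le 1/\sqrt{2\lambda}$.

**Proof.**

**1.** Nonnegative integers satisfy $\min(n_1,n_2)\le n_1n_2$, and independence gives $E(n_1n_2)=\lambda^2$. Thus

$$E|n_1-n_2|=E\big(n_1+n_2-2\min(n_1,n_2)\big)\ge2\lambda-2\lambda^2.$$

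Dividing by $2\lambda$ gives the claim.

**2.** Let $s_{\mathbf x}=1_{e_1}(\mathbf x)-1_{e_2}(\mathbf x)$ be the charge on pattern $\mathbf x$. By symmetry, $E(s_{\mathbf x}s_{\mathbf y})$ has the same value $c$ for all $\mathbf x\ne\mathbf y$. So for any set $B$ of patterns,

$$E\Big[\Big(\sum_{\mathbf x\in B}s_{\mathbf x}\Big)^2\Big]=E\Big[\sum_{\mathbf x\in B}s_{\mathbf x}^2\Big]+|B|(|B|-1)\,c.$$

For $B=\{0,1\}^N$ the left side is zero, because $|e_1|=|e_2|$. Hence $c\le0$. Now take $B=C$. Since $s_{\mathbf x}^2\le1_{e_1}(\mathbf x)+1_{e_2}(\mathbf x)$, we obtain

$$\big(E|n_1-n_2|\big)^2\le E\big[(n_1-n_2)^2\big]\le E(n_1+n_2)=2\lambda.$$

Taking square roots and dividing by $2\lambda$ completes the proof. ∎

## REFERENCES

[1] Y. Abu-Mostafa, "Connectivity versus entropy," *Neural Information Processing Systems (NIPS 1987)*, pp. 1-8.

[2] D. Berend and A. Kontorovich, "On the convergence of the empirical distribution," arXiv:1205.6711, 2012.

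[3] R. Impagliazzo, L. Levin, and M. Luby, "Pseudo-random generation from one-way functions," *Proc. 21st ACM Symposium on Theory of Computing*, pp. 12-24, 1989.

[4] D. Aldous, "Exchangeability and related topics," *École d'Été de Probabilités de Saint-Flour XIII*, Lecture Notes in Mathematics, vol. 1117, pp. 1-198, Springer, 1985.
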